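\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\Pay}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pr}{\mathrm{pr}_T}
\title{Segregation stabilizes mixed Nash equilibria: local stability of Experience Weighted Attraction learning in large games with Gaussian payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a large game a mixed Nash equilibrium can be realized by agents who all randomize, or by a segregated population in which different agents play different pure strategies. We show that this distinction can decide whether the equilibrium is stable under learning. We consider a continuum of agents who receive Gaussian payoffs and all use the same Experience Weighted Attraction (EWA) rule, without decay of unplayed actions (softmax Q-learning). At large intensity of choice $\beta$, the strategy distribution near a regular equilibrium is governed by $r\beta^2$, where $r$ is the learning rate. For $r\beta^2\gg(\log\beta)^3$ the steady state is segregated. If the payoff variances are equal, we prove that it is then locally asymptotically stable when an explicit weighted Jacobian of the game has no \emph{positive real} eigenvalue, and unstable when it has one of odd multiplicity. Non-real eigenvalues are harmless, whatever their real part. In particular the equilibria of the games of Shapley and Jordan are stable in this regime, although they are unstable when $r\beta^2$ is below a small multiple of $\log\beta$. For distinct variances and $r\beta\to0$ the criterion becomes a Hicks condition on nested minors. The mechanism is that learning spreads the response times of identical agents over many orders of magnitude.
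\end{abstract}

\section{Introduction}

When payoffs depend only on the fractions of agents using each action, the Nash conditions fix the mean of the strategy distribution and leave its shape free. Nicole and Sollich~\cite{NS} proposed that learning resolves this indeterminacy. They studied EWA learning~\cite{CH} in a game of choice between two markets, using a Fokker-Planck approximation and numerical large deviation calculations. They found homogeneous mixed, heterogeneous mixed and heterogeneous pure steady states, depending on how the limit of long memory, sharp choice and weak forgetting is approached, and asked what is selected in other aggregative games. Their theory identifies self-consistent states. It does not determine whether a population returns to such a state after a perturbation.

For mixed equilibria, stability is the main obstacle to learning. The standard dynamics cycle in the games of Shapley~\cite{Sh} and Jordan~\cite{Jo}, each of which has a unique equilibrium. Hart and Mas-Colell~\cite{HM} proved that no uncoupled dynamics whose state is the profile of mixed strategies makes the equilibrium stable in all games near Jordan's. Instability of mixed equilibria is widespread for smoothed best response dynamics~\cite{HH,SM}. The known remedies alter the learning rule. One can give the players learning rates of different orders of magnitude~\cite{LC}, let them anticipate changes in play~\cite{SA}, or replace gradual adaptation by random search~\cite{FY}. Toonsi and Shamma~\cite{TS} recently showed that every regular completely mixed equilibrium is locally stable under some higher order rule, also with bandit feedback, but that rule is designed for the game at hand. Heterogeneity within a population has been studied for smooth fictitious play, where differences in beliefs die out~\cite{FT,HSP}, and through transport equations for Q-learners~\cite{HLLS}.

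We ask whether the shape of the strategy distribution, which is irrelevant to payoffs, matters for stability. We answer this for the rule of~\cite{NS} without forgetting, in smooth population games with any finite number of classes and actions and with Gaussian payoff noise. While agents randomize, any eigenvalue of a suitable Jacobian in the right half plane causes instability, as usual. Once the population is sufficiently segregated, and for equal payoff variances, \emph{the dangerous set shrinks from a half plane to the positive real axis}. The equilibria of Shapley and Jordan then become locally stable, although all agents follow the same textbook rule with the same constant learning rate. To our knowledge this has not been shown before for such a rule.

Our method is to compute the linear response of the population to a change in payoffs, directly from the discrete dynamics. Several ingredients are known. The exponentially tilted stationary law of a single learner goes back to Denrell's work on the hot stove effect~\cite{De}. The picture of agents held in traps of widely varying depth is that of Bouchaud~\cite{Bo}. That a weakly frequency dependent response has little phase lag, and so enlarges the stable sector, is familiar from fractional order systems~\cite{Ma}. What has to be proved here is that learning produces such a response by itself, to an accuracy that survives multiplication by the diverging gain $\beta$.

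Sec.~\ref{sec:model} defines the model and Sec.~\ref{sec:steady} classifies its steady states near a Nash equilibrium. Sec.~\ref{sec:results} states the stability theorems and applies them to examples. The proofs are given separately in Sec.~\ref{sec:method}, and Sec.~\ref{sec:conclusion} discusses limitations. Three technical arguments are placed in the appendices.

\section{Model: EWA learning in a large game}
\label{sec:model}

\subsubsection*{Game and payoffs}
There are finitely many classes $c$, each a continuum of agents with finitely many actions $m$. The aggregate $x=(x^{(c)}_m)$ lists the fraction of each class using each action, and so lies in a product of simplices. An agent of class $c$ who plays $m$ receives the score
\[
\mathcal S=\Pay^{(c)}_m(x)+\sqrt{v^{(c)}_m}\,\xi .
\]
The map $\Pay$ is continuously differentiable near the product of simplices. The variances $v^{(c)}_m$ are positive constants, and $\xi$ is standard normal, independently for each agent and round. A normal form game is the case of one class per player and multilinear $\Pay$.

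\subsubsection*{Dynamics of agents}
Write $\sigma_m(Y)=e^{Y_m}/\sum_je^{Y_j}$. An agent with attractions $A=(A_m)$ uses the mixed strategy $\sigma(\beta A)$. After playing $m$ she sets
\begin{equation}
A_m(n+1)=(1-r)A_m(n)+r\mathcal S(n),\qquad 0<r\le1,
\label{eq:ewa}
\end{equation}
and leaves her other attractions unchanged. This is the rule of~\cite{NS} at $\alpha=0$. All agents share the same $r$ and $\beta$, and each observes only her own score.

The state of the system is the collection $\mu_n=(\mu^{(c)}_n)$ of attraction distributions. It determines the aggregate $x^{(c)}(n)=\int\sigma(\beta A)\,d\mu^{(c)}_n$, and then $\mu_{n+1}$ through~\eqref{eq:ewa}. A \emph{steady state} is a fixed point $\pi$ of this nonlinear recursion. For measures, $\|\cdot\|$ denotes the total variation norm, summed over classes.

\begin{defi}
A steady state $\pi$ with aggregate $x$ is \emph{stable} if for each $\epsilon>0$ there is $\delta>0$ such that $\|\mu_0-\pi\|\le\delta$ implies $\sup_n\|\mu_n-\pi\|\le\epsilon$ and $\|\mu_n-\pi\|\to0$. It is \emph{unstable} if, for some $\epsilon>0$, there are $\mu_0$ arbitrarily close to $\pi$ with $\sup_n|x(n)-x|>\epsilon$.
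\end{defi}

\section{Mean field Nash equilibria and steady states}
\label{sec:steady}

\subsection{Game theoretical framework}

Given an aggregate $x^*$, call an action \emph{used} if its share in $x^*$ is positive. Let $T$ be the space of vectors that are supported on used actions and sum to zero in each class, and let $\pr$ be the orthogonal projection onto $T$. Put $J=D\Pay(x^*)$ and $J_T=\pr J|_T$.

\begin{defi}
The aggregate $x^*$ is a \emph{regular Nash equilibrium} if $J_T$ is invertible and, within each class, the used actions have a common mean payoff which strictly exceeds that of each unused action.
\end{defi}

We fix such an $x^*$ and let $\beta\to\infty$ along a sequence, with $r$ depending on $\beta$. The game and the variances stay fixed. \emph{We always assume that either all variances are equal or $r\beta\to0$.} The relevant combinations of parameters are
\begin{equation}
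s^{(c)}_m=\frac{r\beta^2}{2-r}\,v^{(c)}_m ,
\end{equation}
written simply $s$ when the variances are equal.

\subsection{Classification of steady states}

Fix an aggregate $x$ and one class, with $K$ actions, and drop the class label. Put $Y=\beta A$ and $u=\beta\Pay(x)$. A single agent follows the Markov kernel $\Pi_u=\sum_m\sigma_mQ_m$, where $Q_m$ updates coordinate $m$ according to~\eqref{eq:ewa}. This update is a Gaussian autoregression. It is reversible for $\nu_m=\mathcal N(u_m,s_m)$, with eigenvalue $(1-r)^k$ on the Hermite polynomial of degree $k$.

A common shift of all $Y_m$ and $u_m$ has no effect, so we may assume that the numbers $\tilde x_m=e^{u_m-s_m/2}$ sum to one. Let $\rho=\bigotimes_j\mathcal N(u_j-s_j,s_j)$, and let $\pi_m$ be $\rho$ with its $m$th factor replaced by $\nu_m$. Completing the square shows that $\pi=(\sum_me^{Y_m})\rho$ satisfies
\begin{equation}
\sigma_m\pi=e^{Y_m}\rho=\tilde x_m\pi_m .
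\label{eq:tilt}
\end{equation}
Thus $\pi$ is a probability measure and $\int g\,\Pi_uf\,d\pi=\sum_m\tilde x_m\int g\,Q_mf\,d\pi_m$. Hence $\Pi_u$ is self-adjoint and positive semidefinite on $L^2(\pi)$, and $\pi$ is invariant. By Appendix~\ref{app:memory} it is the only invariant law. Steady states therefore correspond to the solutions of $\tilde x=x$, that is
\begin{equation}
x^{(c)}=\sigma\big(\beta\Pay^{(c)}(x)-s^{(c)}/2\big)\quad\text{for every }c.
\label{eq:selfcon}
\end{equation}
Let $M$ be the action chosen by an agent in a steady state. By~\eqref{eq:tilt}, $\Prob(M=m)=x_m$ and
\begin{equation}
Y_j=\log x_j-s_j/2+s_j\ind_{\{M=j\}}+\sqrt{s_j}\,\xi_j ,
\label{eq:rep}
\end{equation}
where the $\xi_j$ are standard normal and independent of each other and of $M$.

\begin{prop}
\label{prop:steady}
For large $\beta$ there are steady states whose aggregates tend to $x^*$. For any such sequence, the distribution of strategies $\sigma(Y)$ in a class with at least two used actions has the following limit.
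\begin{itemize}
\item If the variances are equal and $s\to0$, it is $\delta_{x^*}$ (homogeneous mixed).
\item If the variances are equal and $s\to\tau\in(0,\infty)$, it is the law of $\sigma(\log x^*+\tau e_M+\sqrt\tau\,\xi)$ with $M\sim x^*$ (heterogeneous mixed).
\item If $r\beta^2\to\infty$, it is $\sum_mx^*_m\delta_{e_m}$ (heterogeneous pure).
\end{itemize}
\end{prop}

Existence is proved in Appendix~\ref{app:exist}, and the three limits can be read off from~\eqref{eq:rep}. Taking $r\to0$ first, as in~\cite{NS}, gives the first case. The other two show that segregation occurs even without forgetting when the limits are taken jointly.

\section{Stability of EWA steady states}
\label{sec:results}

The theorems below concern any sequence of steady states with aggregates tending to $x^*$. Their conclusions hold for all sufficiently large $\beta$.

\subsection{Homogeneous and heterogeneous mixed states}

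Let $G$ be the block diagonal matrix whose block for each class has entries
\[
G_{mj}=\E[\sigma_m\sigma_j(\delta_{mj}-\sigma_j)].
\]
When $s\to\tau<\infty$, Proposition~\ref{prop:steady} shows that $G$ has a limit $G_\tau$.

\begin{theo}
\label{th:mixed}
Let the variances be equal and $s\to\tau\in[0,\infty)$. If $G_\tau J$ has an eigenvalue with positive real part, the steady state is unstable.
\end{theo}

In a normal form game the diagonal blocks of $J$ vanish, so $G_\tau J$ has zero trace. These states are then unstable unless the whole spectrum lies on the imaginary axis.

\subsection{Heterogeneous pure states}

We now assume
\begin{equation}
r\beta^2/(\log\beta)^3\to\infty .
\label{eq:regime}
\end{equation}
This allows a fixed learning rate, and also long memory limits such as $r=\beta^{-b}$ with $0<b<2$. Define
\begin{equation}
W=\bigoplus_c\ \sum_{m<j}\frac{x^*_mx^*_j}{x^*_m+x^*_j}\,(e_m-e_j)(e_m-e_j)^{\mathsf T},
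\end{equation}
where the sum runs over pairs of used actions of class $c$. This matrix is positive definite on $T$ and vanishes on $T^\perp$. Our main result is the following.

\begin{theo}
\label{th:main}
Let the variances be equal and assume~\eqref{eq:regime}. If $WJ$ has no eigenvalue in $(0,\infty)$, the steady state is stable. If $WJ$ has an eigenvalue in $(0,\infty)$ of odd algebraic multiplicity, it is unstable.
\end{theo}

The reason can be seen in~\eqref{eq:rep}. An agent's attraction to an action she is not playing is frozen at the low value it had when she abandoned that action. The time until she tries it again is roughly $e^{-Y_j}$, and the logarithm of this time has a spread $\sqrt s\gg1$ across the population. If payoffs oscillate, nearly every agent is therefore either much too slow to react, or so fast that she reacts without delay. The aggregate response has almost no phase lag, and a cycle cannot build up.

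When the variances differ, the less noisy actions are retried much sooner, and the criterion changes. Suppose that the used actions of all classes have pairwise distinct variances, and list them in order of increasing variance. Let $T_k\subset T$ consist of the vectors supported on the first $k$ of them. Let $\Delta_k$ be the determinant of the compression of $-J$ to $T_k$, with $\Delta_k=1$ if $T_k=\{0\}$.

\begin{theo}
\label{th:hicks}
Let the used actions have distinct variances, and assume~\eqref{eq:regime} and $r\beta\to0$. The steady state is stable if every $\Delta_k$ is positive, and unstable if some $\Delta_k$ is negative.
\end{theo}

This is a condition of the type introduced by Hicks~\cite{Hi}. For differential equations it guarantees stability if one imposes widely separated adjustment speeds~\cite{FF}. Here the separation comes from the noise.

\subsection{Examples}

Consider the following games, with cyclic indices. In each the uniform aggregate is a regular equilibrium, and it solves~\eqref{eq:selfcon} exactly when the variances are equal.
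\begin{itemize}
\item \emph{Jordan's game} has three classes, two actions and $\Pay^{(c)}_m=1-x^{(c+1)}_m$. The eigenvalues of $J_T$ are $-1$ and $e^{\pm i\pi/3}$.
\item \emph{Shapley's game} has two classes, three actions, $\Pay^{(1)}_m=x^{(2)}_m$ and $\Pay^{(2)}_m=x^{(1)}_{m-1}$. The eigenvalues are $\pm e^{\pm i\pi/3}$.
\item \emph{Unfavourable rock-paper-scissors} has one class, three actions and $\Pay_m=ax_{m-1}-bx_{m+1}$ with $0<a<b$. The eigenvalues are $\frac12(b-a)\pm\frac{i\sqrt3}2(a+b)$.
\end{itemize}

\begin{coro}
\label{cor}
For these three games, with equal variances and large $\beta$, the steady state with uniform aggregate is unstable if $s\le\log\beta$ and stable if $s/(\log\beta)^3\to\infty$. In Jordan's game the steady states approaching the equilibrium are stable for arbitrary variances, provided~\eqref{eq:regime} holds and $r\beta\to0$.
\end{coro}

The proof of Theorem~\ref{th:main} is unchanged if the game varies with $\beta$ and converges in $C^1$. One choice of $(r,\beta)$ therefore serves for a whole neighbourhood of each game. This does not conflict with~\cite{HM}, because the state of the population contains more than its mean strategy.

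If $y\cdot Jy<0$ for all nonzero $y\in T$, the stability conditions of Theorems~\ref{th:main} and~\ref{th:hicks} both hold. Heterogeneity can be needed even in this favourable case. Take the Cournot model, suggested as a test case in~\cite{NS}, with two output levels $q_1>q_2>0$ and $\Pay_m=q_m(1-q\cdot x)-k_m$. Here $J=-qq^{\mathsf T}$, so an interior equilibrium is stable in the regime of Theorem~\ref{th:main}. But $G_0J$ has the eigenvalue $x^*_1x^*_2(q_1-q_2)(x^*_2q_2-x^*_1q_1)$. The homogeneous mixed realization is thus unstable whenever the low output firms supply more than half of the market.

\section{Linear response methods}
\label{sec:method}

From now on $x$ is the aggregate of the steady state and $\bar J=D\Pay(x)$, so that $\bar J\to J$. Within each class we write $\Pi$ for the steady state kernel, $H=I-\Pi$ and $\langle f,g\rangle=\int fg\,d\pi$. Matrices defined class by class are assembled in block diagonal form. The symbols $C$ and $c_0$ denote positive constants that may change from line to line.

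\subsection{The characteristic equation}

Suppose that $u_j$ is perturbed during a single round. Differentiating $\pi_u\Pi_u=\pi_u$ gives $\pi\,\partial_j\Pi=(\partial_j\pi)H$, and $\partial_j\log\pi=Y_j/s_j+\text{const}$. The response of $x_m$ after $n\ge1$ rounds is therefore
\[
(\chi_n)_{mj}=\langle Y_j/s_j,\,H\Pi^{n-1}\sigma_m\rangle .
\]

\begin{lemm}
\label{lem:char}
The sequence $\chi_n$ is absolutely summable. Put $\chi(z)=\sum_{n\ge1}\chi_nz^{-n}$ and
\[
\mathcal D(z)=\det\big(I-\beta\chi(z)\bar J\big).
\]
The steady state is stable if $\mathcal D$ has no zero with $|z|\ge1$, and unstable if it has a zero with $|z|>1$.
\end{lemm}

This is proved in Appendix~\ref{app:nonlinear}. For $|z|\ge1$ and $w=z-1\ne0$, summing the series gives the first of the two matrices
\begin{equation}
\chi_{mj}(z)=\langle Y_j/s_j,\,H(H+w)^{-1}\sigma_m\rangle,\qquad
\Lambda_{mj}(w)=\langle\sigma_j,\,H(H+w)^{-1}\sigma_m\rangle .
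\label{eq:chi}
\end{equation}
The second is a symmetric approximation to it. All error terms below are uniform in $z$.

The spectrum of $H$ lies in $[0,1]$. For $\lambda$ in this interval $|\lambda+w|=|z-(1-\lambda)|\ge\lambda$, and hence
\begin{equation}
|\lambda+w|\ge(\lambda+|w|)/3 .
\label{eq:sector}
\end{equation}
The matrix $\Lambda(w)$ is the integral of $\lambda/(\lambda+w)$ against a real, positive semidefinite, matrix valued measure. For $w>0$ it is thus positive semidefinite and decreasing in $w$. Also, by~\eqref{eq:sector},
\[
\Big|\frac\lambda{\lambda+w}-\frac\lambda{\lambda+|w|}\Big|\le\frac{6\lambda|w|}{(\lambda+|w|)^2}\le12\Big(\frac\lambda{\lambda+|w|}-\frac\lambda{\lambda+2|w|}\Big).
\]
Integration gives the following bound, by which slow variation on the real axis controls the phase:
\begin{equation}
\|\Lambda(w)-\Lambda(|w|)\|\le12\,\|\Lambda(|w|)-\Lambda(2|w|)\| .
\label{eq:phase}
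\end{equation}

\subsection{Response of a mixed population}

\begin{proof}[Proof of Theorem~\ref{th:mixed}]
We have $HY_j=r\sigma_j(Y_j-u_j)$. By~\eqref{eq:tilt} and Gaussian integration by parts,
\[
\langle HY_j/s,\sigma_m\rangle=r\,\E[\sigma_j\,\partial\sigma_m/\partial Y_j]=rG_{mj},\qquad \|HY_j/s\|_2\le r/\sqrt s .
\]
Taylor's formula gives $|Q_j\sigma_m-\sigma_m|\le r|Y_j-u_j|+r^2(Y_j-u_j)^2+2rs$, so that $\|H\sigma_m\|_2\le Cr(\sqrt s+s)$. Insert $H(H+w)^{-1}=[H-H(H+w)^{-1}H]/w$ in~\eqref{eq:chi} and use~\eqref{eq:sector}. This yields, for every $s$,
\begin{equation}
\chi(z)=\frac{rG}w+O\Big(\frac{r^2(1+\sqrt s)}{|w|^2}\Big).
\label{eq:high}
\end{equation}
Consequently $\mathcal D(1+r\beta\zeta)\to\det(I-G_\tau J/\zeta)$, locally uniformly in $\mathrm{Re}\,\zeta>0$. By Hurwitz's theorem an eigenvalue in that half plane gives a zero of $\mathcal D$ with $|z|>1$.
\end{proof}

\subsection{Response of a segregated population}

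Assume~\eqref{eq:regime} and put $\ell=\log\beta$. Call a quantity \emph{negligible} if it is smaller than every power of $1/\beta$. By~\eqref{eq:selfcon}, the shares of unused actions are negligible. By~\eqref{eq:tilt}, for $j\ne m$,
\[
\E[\sigma_m\sigma_j]\le\int e^{(Y_m+Y_j)/2}d\rho\le e^{-(s_m+s_j)/8}.
\]
Hence $\E(\sigma_m-\ind_{\{M=m\}})^2=\E[\sigma_m(1-\sigma_m)]$ is negligible too.

For real $f$ let $\Dir(f)=\langle f,Hf\rangle$, and let $f_m$ be the average of $f$ over $Y_m\sim\nu_m$. The eigenvalues of $Q_m$ give
\begin{equation}
r\,\Dir_1(f)\le\Dir(f)\le\Dir_1(f),\qquad
\Dir_1(f)=\sum_mx_m\!\int(f-f_m)^2d\pi_m=\sum_m\int(f-f_m)^2e^{Y_m}d\rho .
\label{eq:dir}
\end{equation}
Replacing $f_m$ by another function that does not depend on $Y_m$ can only increase $\Dir_1$. In particular $\Dir(\sigma_m)\le\E(\sigma_m-\ind_{\{M=m\}})^2$. Since $\Lambda_{mm}(w)\le\Dir(\sigma_m)/w$ for $w>0$, we find that
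\begin{equation}
\Lambda(w)\text{ is negligible for real }w\ge\beta^{-18}.
\label{eq:fast}
\end{equation}

\subsubsection*{Reduction to the symmetric response}

\begin{lemm}
\label{lem:sym}
$\chi_{mj}(z)=\Lambda_{mj}(w)+o\big(\Lambda_{mm}(|w|)+\beta^{-4}\big)$.
\end{lemm}

\begin{proof}
The function $\psi_w=H(H+w)^{-1}\sigma_m$ has mean zero. By~\eqref{eq:rep},
\begin{equation}
\chi_{mj}(z)-\Lambda_{mj}(w)=s_j^{-1/2}\,\E[\xi_j\psi_w(Y)] .
\label{eq:cross}
\end{equation}
By~\eqref{eq:sector} we have $\|\psi_w\|_2^2\le9\Lambda_{mm}(|w|)$. Together with~\eqref{eq:fast} this settles the case $|w|\ge1/\beta$.

Let $|w|<1/\beta$, $\eta=2\Lambda_{mm}(|w|)+\beta^{-4}$ and $p=1+1/\ell$. The operator $R=|w|(H+|w|)^{-1}$ is a Markov kernel and $\psi_{|w|}=\sigma_m-R\sigma_m$, so $|\psi_{|w|}|\le1$. The inequality $|a-b|\le a+b-2ab$ on $[0,1]^2$ gives
\[
\|\psi_{|w|}\|_1\le2\E[\sigma_m(1-\sigma_m)]+2\Lambda_{mm}(|w|)\le\eta .
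\]
Therefore $\|\psi_{|w|}\|_p\le\eta^{1/p}\le e^4\eta$.

We now use a theorem of Stein~\cite[Ch.~III, \S2]{St}: for $1<p<\infty$, a symmetric Markov semigroup $e^{-\zeta H}$ extends analytically to contractions of $L^p$ for $|\arg\zeta|<\frac\pi2(1-|2/p-1|)$. For our $p$ this angle exceeds $1/\ell$. Since $|1+w|\ge1$, we have $|\arg w|\le\pi/2+1/\beta$. On one of the rays $\arg\zeta=\pm1/\ell$ it follows that $\mathrm{Re}(w\zeta)\ge|w||\zeta|/(2\ell)$. Integrating $e^{-\zeta(H+w)}$ along that ray gives $\|(H+w)^{-1}\|_{p\to p}\le2\ell/|w|$. As
\[
\psi_w=\big[I+(|w|-w)(H+w)^{-1}\big]\psi_{|w|},
\]
we obtain $\|\psi_w\|_p\le C\ell\eta$. The conjugate exponent is $\ell+1$, and $\|\xi_j\|_{\ell+1}\le C\sqrt\ell$. H\"older's inequality bounds~\eqref{eq:cross} by $C\ell^{3/2}s_j^{-1/2}\eta$, which is $o(\eta)$ by~\eqref{eq:regime}.
\end{proof}

\subsubsection*{Active and frozen actions}

Let $U$ be the set of used actions of the class. For a threshold $t$, define the \emph{active set} $B_t=\{m\in U:Y_m>t\}$ and
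\[
\theta_m(t)=\rho(Y_m>t)=\bar\Phi\Big(\frac{t+s_m/2-\log x_m}{\sqrt{s_m}}\Big),
\]
where $\bar\Phi$ is the standard normal tail. Wherever $\theta_m\ge\beta^{-4}$, its logarithmic derivative is $O(\sqrt{\ell/s_m})=o(1/\ell)$. Hence, uniformly in $t$,
\begin{equation}
\theta_m(t+h)=(1+o(1))\,\theta_m(t)+O(\beta^{-4})\qquad\text{for }|h|\le15\ell .
\label{eq:slow}
\end{equation}
For $m\in B\subset U$ and $a\in\mathbb R^K$, put
\[
p_{B,m}=x_m\prod_{j\in B\setminus\{m\}}\theta_j\prod_{j\in U\setminus B}(1-\theta_j),\qquad
\Gamma_t(a)=\sum_{B\ne\emptyset}\ \min_{\kappa\in\mathbb R}\sum_{m\in B}p_{B,m}(a_m-\kappa)^2 .
\]
These have a simple meaning, because~\eqref{eq:tilt} gives
\begin{equation}
\Prob(M=m,\ Y_m\le t)\le e^t,\qquad 0\le p_{B,m}-\Prob(M=m,\ B_t=B)\le e^t .
\label{eq:cells}
\end{equation}
Thus $\Gamma_t(a)$ is essentially the mean variance of $a_M$ given the active set. Choosing $\kappa=a_j$ shows that
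\begin{equation}
\text{a set $B$ containing $j$ contributes $O(\theta_j|a|^2)$ to $\Gamma_t(a)$.}
\label{eq:rare}
\end{equation}
The next lemma makes precise the idea that, over a time $1/w$, an agent equilibrates among the actions with $Y_m>\log w$ and ignores the others.

\begin{lemm}
\label{lem:cells}
For $w>0$, $t_\pm=\log w\pm14\ell$ and $|a|\le1$,
\[
\Gamma_{t_+}(a)-C\beta^{-4}\le a\cdot\Lambda(w)a\le\Gamma_{t_-}(a)+C\beta^{-4}.
\]
\end{lemm}

\begin{proof}
For $w\ge\beta^{-18}$, both $\Lambda(w)$ and $\Gamma_{t_\pm}$ are negligible, by~\eqref{eq:fast} and~\eqref{eq:rare}. So let $w<\beta^{-18}$, which gives $e^{t_\pm}\le\beta^{-4}$. Put $\varphi=a\cdot\sigma=\E[a_M\mid Y]$. The spectral theorem gives
\begin{equation}
a\cdot\Lambda(w)a=\min_f\big\{\|\varphi-f\|_2^2+\Dir(f)/w\big\}.
\label{eq:var}
\end{equation}

\emph{Upper bound.} Take $t=t_-$. On $\{B_t=B\}$ let $f$ equal the minimizing $\kappa$ for $B$, with $f=0$ if $B$ is empty. Then $|f|\le1$. By Jensen's inequality and~\eqref{eq:cells},
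\[
\|\varphi-f\|_2^2\le\E(a_M-f)^2\le\Gamma_t(a)+C\beta^{-4}.
\]
In~\eqref{eq:dir}, replace $f_m$ by the value that $f$ takes when $Y_m>t$. This gives
\[
\Dir(f)\le4\sum_m\Prob(M=m,\,Y_m\le t)\le4Kw\beta^{-14}.
\]

\emph{Lower bound.} Take $t=t_+$ and let $f$ be the minimizer in~\eqref{eq:var}. Then $\Dir(f)\le w$. Since $r\ge\beta^{-2}$ for large $\beta$, it follows that $e^{-t}\Dir_1(f)\le\beta^{-12}$.

Call a nonempty $B$ \emph{good} if $\theta_m\ge\beta^{-4}$ for all $m\in B$. By~\eqref{eq:rare}, the other sets contribute $O(\beta^{-4})$ to $\Gamma_t(a)$. Fix a good $B$ and put $\Omega=\{B_t=B\}$. The measure $\rho(\cdot\mid\Omega)$ is a product measure. Let $\kappa$ be the average of $f$ under it over the coordinates in $B$, so that $\kappa$ is a function of the remaining coordinates.

The Efron-Stein inequality bounds the variance of a function of independent variables by the sum, over those variables, of its mean squared distance from any function not depending on that variable. Since $e^{Y_j}>e^t$ on $\Omega$ for $j\in B$, it gives
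\[
\int_\Omega(f-\kappa)^2d\rho\le\sum_{j\in B}\int_\Omega(f-f_j)^2d\rho\le e^{-t}\Dir_1(f)\le\beta^{-12}.
\]
Thus $\int_\Omega(f_m-\kappa)^2d\rho\le4\beta^{-12}$ for $m\in B$. This integrand does not depend on $Y_m$, so replacing $\rho$ by $\pi_m$ multiplies the integral by at most $1/\theta_m\le\beta^4$. Comparing $f$ with $f_m$ by~\eqref{eq:dir} once more, we get
\[
\E[(f-\kappa)^2;\ \Omega,\ M\in B]\le C\beta^{-8}.
\]
The difference $\varphi-a_M$ is negligible in $L^2$, and $\|\varphi-f\|_2\le1$. Therefore
\[
\E[(\varphi-f)^2;\ \Omega,\ M\in B]\ge\E[(a_M-\kappa)^2;\ \Omega,\ M\in B]-C\beta^{-4}.
\]
On this event the coordinates outside $B$ have the same law for each value of $M$, so $\kappa$ is conditionally independent of $M$. By~\eqref{eq:cells}, the last expectation is then at least the term of $\Gamma_t(a)$ belonging to $B$, minus $C\beta^{-4}$. Summing over good $B$ and using~\eqref{eq:var} completes the proof.
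\end{proof}

\subsection{Equal variances}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $w>0$ let $\vartheta(w)=\bar\Phi((\log w+s/2)/\sqrt s)$. By~\eqref{eq:slow}, every used action of every class has $\theta_m(t_\pm)=(1+o(1))\vartheta(w)+O(\beta^{-4})$, and $\vartheta(2w)$ satisfies the same estimate.

In $\Gamma_t$, singletons contribute zero and sets with three or more elements contribute $O(\vartheta^2+\beta^{-4})$. A pair $B=\{m,j\}$ contributes
\[
\frac{p_{B,m}\,p_{B,j}}{p_{B,m}+p_{B,j}}\,(a_m-a_j)^2 .
\]
Lemma~\ref{lem:cells} therefore gives
\begin{equation}
\Lambda(w)=\vartheta W+o(\vartheta)+O(\vartheta^2+\beta^{-4}),\qquad \vartheta=\vartheta(w).
\label{eq:W}
\end{equation}
Apply this at $|w|$ and $2|w|$, and use~\eqref{eq:phase} and Lemma~\ref{lem:sym}. For any sequence of points $z\ne1$ with $|z|\ge1$, we obtain
\begin{equation}
\beta\vartheta(|w|)\to\kappa\in[0,\infty)\quad\Longrightarrow\quad\beta\chi(z)\to\kappa W .
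\label{eq:limit}
\end{equation}
The essential point is that the limit is real, whatever the argument of $w$.

\emph{Stability.} Let $WJ$ have no positive eigenvalue. We claim that for large $\beta$ the smallest singular value of $I-\beta\chi(z)\bar J$ is bounded below, uniformly in $|z|\ge1$, $z\ne1$. Continuity then covers $z=1$, and Lemma~\ref{lem:char} applies.

If the claim fails, then along a subsequence there are points $z$ and complex unit vectors $y$ with
\begin{equation}
y=\beta\chi(z)\bar Jy+o(1)
\label{eq:null}
\end{equation}
and $\beta\vartheta\to\kappa\in[0,\infty]$, where $\vartheta=\vartheta(|w|)$. If $\kappa$ is finite, \eqref{eq:limit} shows that $I-\kappa WJ$ is singular, contrary to hypothesis.

So let $\kappa=\infty$. For $b\perp T$, the function $b\cdot\sigma$ is constant in each class up to a negligible error in $L^2$. By~\eqref{eq:chi} and~\eqref{eq:sector}, the vectors $b^{\mathsf T}\chi$, $b^{\mathsf T}\Lambda$ and $\Lambda b$ are then negligible. Hence~\eqref{eq:null} places $y$ within $o(1)$ of the complexification of $T$. As $J_T$ is invertible, $a=\pr\bar Jy$ satisfies $|a|\ge c_0$.

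Next, $\Lambda(|w|)\ge c_0\vartheta$ on $T$. This follows from~\eqref{eq:W} when $\vartheta$ is below a small constant, and from the monotonicity of $\Lambda$ otherwise. Moreover $\beta\vartheta\to\infty$ forces $w\to0$, so that $|\arg w|\le2\pi/3$. For $\lambda>0$ the number $\lambda/(\lambda+w)$ has argument between $0$ and $-\arg w$, and modulus at least $\lambda/(\lambda+|w|)$. Rotating by $\frac12\arg w$ and taking real parts gives
\[
|\bar a\cdot\Lambda(w)a|\ge\tfrac12\,\bar a\cdot\Lambda(|w|)a\ge c_0\vartheta .
\]
By Lemma~\ref{lem:sym} and~\eqref{eq:W}, $\chi(z)-\Lambda(w)=o(\vartheta)$. Thus $|\bar a\cdot\beta\chi(z)\bar Jy|\ge c_0\beta\vartheta\to\infty$, which contradicts~\eqref{eq:null}.

\emph{Instability.} If $WJ$ has a positive eigenvalue of odd multiplicity, then $\det(I-\kappa WJ)<0$ for some $\kappa>0$. Choose $w>0$ with $\beta\vartheta(w)=\kappa$. By~\eqref{eq:limit}, $\mathcal D(1+w)<0$ for large $\beta$. The function $\mathcal D$ is real on $(1,\infty)$ and tends to $1$ at infinity, so it has a zero in this interval.
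\end{proof}

\subsection{Distinct variances}

\begin{proof}[Proof of Theorem~\ref{th:hicks}]
Take any sequence of points $z\ne1$ with $|z|\ge1$. The numbers $s_m/2$ are separated by gaps of order $r\beta^2$. Along a subsequence there is therefore an index $k$ such that, for thresholds within $15\ell$ of $\log|w|$, the first $k-1$ used actions have negligible $1-\theta_j$ and the used actions after the $k$th have negligible $\theta_j$.

Let $m$ be the $k$th action, $F$ the set of earlier actions in its class, and $x_F=\sum_{j\in F}x_j$. If $F$ is empty, then $T_k=T_{k-1}$ and we put $\gamma=0$ and $d=0$. Otherwise put
\[
d=e_m-\sum_{j\in F}\frac{x_j}{x_F}e_j,\qquad \gamma=\frac{\theta_mx_Fx_m}{\theta_mx_F+x_m},\qquad\theta_m=\theta_m(\log|w|).
\]
By~\eqref{eq:rare} and the definition of $p_{B,j}$, only $B=F$ and $B=F\cup\{m\}$ make a non-negligible contribution to $\Gamma_t$ in this class. At $t=\log|w|$ these add up to
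\[
\min_\kappa\sum_{j\in F}x_j(a_j-\kappa)^2+\gamma\,(d\cdot a)^2 .
\]
In each other class only the first term occurs, with that class's own set of earlier actions. Let $\Sigma$ be the matrix of the sum of these first terms. It vanishes on $T_{k-1}^\perp$ and is uniformly positive definite on $T_{k-1}$. Lemma~\ref{lem:cells}, \eqref{eq:slow} and~\eqref{eq:phase} give
\[
\Lambda(w)=\Sigma+\gamma\,dd^{\mathsf T}+o(\gamma)+O(\beta^{-4}),
\]
and the same holds for $\Lambda(|w|)$.

By Lemma~\ref{lem:sym}, $\chi=\Lambda+o(1)$. The same lemma shows that row $m$ of $\chi$ is $\gamma d^{\mathsf T}+o(\gamma)+O(\beta^{-4})$, and that the rows of later or unused actions are $O(\beta^{-4})$. Since the rows of each class sum to zero, the error $E=\chi-\Sigma-\gamma dd^{\mathsf T}$ satisfies, for unit vectors $b$,
\[
E=o(1),\qquad b^{\mathsf T}E=o(\gamma)+O(\beta^{-4})\ \text{ if }b\perp T_{k-1},\qquad b^{\mathsf T}E=O(\beta^{-4})\ \text{ if }b\perp T_k .
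\]
Write $I-\beta\chi\bar J$ in an orthonormal basis adapted to $T_{k-1}\subset T_k$. Divide the rows belonging to $T_{k-1}$ by $\beta$, and the remaining row of $T_k$, if any, by $1+\beta\gamma$. All entries are now bounded, the errors are $o(1)$, and the rows outside $T_k$ tend to rows of the identity. Expanding the determinant, which is affine in the rank one term $\gamma dd^{\mathsf T}$, gives
\begin{equation}
\mathcal D(z)=\beta^{\dim T_{k-1}}\det(\Sigma|_{T_{k-1}})\,\Big[\Delta_{k-1}+\beta\gamma\,|d^\perp|^2\Delta_k+o(1+\beta\gamma)\Big].
\label{eq:hicks}
\end{equation}
Here $d^\perp$ is the component of $d$ orthogonal to $T_{k-1}$, and $|d^\perp|\ge1$ if $F$ is nonempty.

If all $\Delta_k$ are positive, \eqref{eq:hicks} shows that $\mathcal D(z)$ cannot tend to zero along any sequence. By continuity $\mathcal D(1)\ne0$ as well, which proves stability. If $\Delta_k<0$, let $m$ be the $k$th action and take $w=\exp(-(1+\epsilon)s_m/2)$ with a small fixed $\epsilon>0$. Then~\eqref{eq:hicks} holds for this $k$ with $\theta_m\to1$. So $\mathcal D(1+w)<0$, and there is a real zero $z>1$.
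\end{proof}

\subsection{The three cyclic games}

\begin{proof}[Proof of Corollary~\ref{cor}]
At a uniform equilibrium $W=\frac12\pr$. None of the listed eigenvalues is real and positive, so Theorem~\ref{th:main} gives stability.

Now let $s\le\log\beta$. By symmetry $G=g\,\pr$, and taking the trace in one class gives $(K-1)g\ge\E[\sigma_1^2\sigma_2]$. For $s\le1$ this is bounded below. For $s\ge1$, consider in~\eqref{eq:rep} the event that $M=1$, that $\xi_1$ and $\xi_2$ lie within $s^{-1/2}$ of $-\sqrt s/2$ and $\sqrt s/2$ respectively, and that any other $\xi_j$ is negative. It has probability at least $c_0s^{-1}e^{-s/4}$, and on it $\sigma_1,\sigma_2\ge c_0$. Thus $g\ge c_0\beta^{-1/3}$. With $w=r\beta g\zeta$, equation~\eqref{eq:high} gives $\beta\chi\to\pr/\zeta$, locally uniformly in $\mathrm{Re}\,\zeta>0$. Each $J_T$ has an eigenvalue in that half plane, so Hurwitz's theorem gives instability.

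Finally take Jordan's game with arbitrary variances. For a class with two actions,
\[
\Gamma_t(a)=\gamma\,(a_1-a_2)^2,\qquad \gamma=\frac{x_1x_2\theta_1\theta_2}{x_1\theta_2+x_2\theta_1}.
\]
The function $\gamma$ inherits~\eqref{eq:slow}, being increasing, Lipschitz and homogeneous of degree one in $(\theta_1,\theta_2)$. Evaluate it at $t=\log|w|$. Lemmas~\ref{lem:sym} and~\ref{lem:cells} and~\eqref{eq:phase} give $\chi_{11}-\chi_{12}=(2+o(1))\gamma+O(\beta^{-4})$. Therefore
\[
\mathcal D(z)=1+\prod_{c=1}^3\beta\big(\chi^{(c)}_{11}-\chi^{(c)}_{12}\big)=1+(8+o(1))\,\beta^3\gamma^{(1)}\gamma^{(2)}\gamma^{(3)}+O(1/\beta).
\]
Its real part exceeds $1/2$ for large $\beta$, which proves stability.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We asked whether realizations of a Nash equilibrium that give the same payoffs are equally easy to maintain by learning. In the model studied here they are not. A population of randomizing agents responds to payoffs with a lag and has the familiar oscillatory instabilities. A sufficiently segregated population responds with almost none, and its stability is decided by real eigenvalues or by the signs of minors. For the games of Shapley and Jordan with equal variances, the change occurs for $r\beta^2$ between orders $\log\beta$ and $(\log\beta)^3$. It cannot be seen if the limit $r\to0$ is taken first.

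Our results are local, and we have not estimated the basins of attraction, which may shrink as $\beta$ grows. The response is also slow: by~\eqref{eq:W}, most of it occurs on time scales $\exp(s/2+O(\sqrt s))$. The proofs concern an infinite population and rely on reversibility, which is why we assumed Gaussian noise and $\alpha=0$. They therefore do not cover the non-Gaussian scores of the double auction model in~\cite{NS}. Global convergence, the lifetime of the stable states in finite populations and the extension to other noise laws remain open.

\appendix

\section{Loss of memory of a single agent}
\label{app:memory}

In this appendix and the next, $\beta$ and $r$ are fixed and constants may depend on them. An action with a very low attraction is almost never updated, so we aim only for a polynomial rate. The argument follows the weighted norm method of~\cite{HaM,CM}. Put $V_\kappa(Y)=\sum_me^{\kappa|Y_m|}$.

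\begin{lemm}
\label{lem:memory}
Let the inputs $u(k)$ lie in a fixed bounded set. For every finite signed measure $\zeta$ of total mass zero,
\[
\|\zeta\,\Pi_{u(1)}\cdots\Pi_{u(n)}\|\le C(1+n)^{-2}\int V_{10}\,d|\zeta| .
\]
The left side tends to zero even if the integral is infinite.
\end{lemm}

\begin{proof}
Let $\kappa\in\{6,10\}$. We have $Q_me^{\kappa|Y_m|}\le Ce^{\kappa(1-r)|Y_m|}\le\frac12e^{\kappa|Y_m|}+C$. The action with the largest $|Y_m|$ is chosen with probability at least $e^{-2|Y_m|}/K$. Hence $\Pi_uV_\kappa\le V_\kappa-c_0V_{\kappa-2}+C$, and any product $L$ of $K$ such kernels satisfies
\[
LV_\kappa\le V_\kappa-c_0V_{\kappa-2}+b
\]
with a constant $b$. Consider the event that the actions $1,\dots,K$ are played in turn. It shows that on the compact set $\{c_0V_4\le4b\}$, the kernel $L$ dominates a fixed multiple $\epsilon>0$ of the uniform law on $[0,1]^K$.

Put $h=\epsilon/b$ and $N_\kappa(\zeta)=\int(1+hV_\kappa)\,d|\zeta|$. We claim that
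\begin{equation}
N_\kappa(\zeta L)\le N_\kappa(\zeta)-\tfrac12hc_0\int V_{\kappa-2}\,d|\zeta| .
\label{eq:harris}
\end{equation}
By pairing the positive and negative parts of $\zeta$, it suffices to check this for $\zeta=\delta_Y-\delta_{Y'}$. If $c_0(V_{\kappa-2}(Y)+V_{\kappa-2}(Y'))\ge4b$, it follows from the drift inequality. Otherwise both points lie in the compact set, so $\|\zeta L\|\le2-2\epsilon$, and this gain cancels the term $2hb$.

By~\eqref{eq:harris}, $N_{10}$ does not increase. H\"older's inequality gives $N_6\le C(\int V_4\,d|\zeta|)^{2/3}N_{10}^{1/3}$. Let $a_k$ be $N_6$ after $k$ blocks of $K$ rounds, divided by the initial $N_{10}$. Then $a_0\le1$ and $a_{k+1}\le a_k-c_0a_k^{3/2}$, so $a_k=O(k^{-2})$. This proves the bound. The last assertion follows by applying it to $\delta_Y-\delta_{Y'}$ and using dominated convergence.
\end{proof}

\section{From the characteristic equation to nonlinear stability}
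\label{app:nonlinear}

We prove Lemma~\ref{lem:char}. Let $y(n)=x(n)-x$ and $u(n)=\beta\Pay(x(n))$, and write $\Pi_{k,n}=\Pi_{u(k)}\cdots\Pi_{u(n-1)}$. Telescoping gives, in each class,
\begin{equation}
\mu_n-\pi=(\mu_0-\pi)\Pi_{0,n}+\sum_{k<n}\zeta_k\Pi_{k+1,n},\qquad\zeta_k=\pi\Pi_{u(k)}-\pi .
\label{eq:duhamel}
\end{equation}
By~\eqref{eq:tilt}, $\pi\Pi_{u(k)}$ is the mixture $\sum_mx_m\pi_m$ with the $m$th mean of $\pi_m$ shifted by $r(u_m(k)-u_m)$. It is therefore a differentiable function of $u(k)$ in the norm $\int V_{10}\,d|\cdot|$, and $\int V_{10}\,d|\zeta_k|\le C|y(k)|$. Lemma~\ref{lem:memory} bounds the $k$th summand in~\eqref{eq:duhamel} by $C(n-k)^{-2}|y(k)|$. Applied to the derivative, it also gives $\chi_n=O(n^{-2})$.

Integrating $\sigma$ against~\eqref{eq:duhamel} yields the Volterra equation
\begin{equation}
y(n)=f(n)+\sum_{k<n}\beta\chi_{n-k}\bar J\,y(k)+e(n).
\label{eq:volterra}
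\end{equation}
Here $f(n)=(\mu_0-\pi)\Pi_{0,n}\sigma$ is bounded by $C\|\mu_0-\pi\|$ and tends to zero. If $|y(k)|\le\epsilon$ for all $k<n$, the remainder satisfies
\begin{equation}
|e(n)|\le\sum_{k<n}\omega_\epsilon(n-k)|y(k)|,\qquad \|\omega_\epsilon\|_{\ell^1}\to0\ \text{ as }\epsilon\to0 .
\label{eq:rem}
\end{equation}
Indeed we may take $\omega_\epsilon(j)\le Cj^{-2}$ by the bounds above. For each fixed $j$ we may also take $\omega_\epsilon(j)\to0$, by differentiability and because $\sup_Y\|\Pi_{u(k)}(Y,\cdot)-\Pi(Y,\cdot)\|\le C\epsilon$. Dominated convergence gives~\eqref{eq:rem}.

\subsubsection*{Stability}
If $\mathcal D\ne0$ on $|z|\ge1$, Wiener's lemma states that $(I-\beta\chi(z)\bar J)^{-1}=\sum_{n\ge0}R_nz^{-n}$ with $\|R\|_{\ell^1}<\infty$. Thus $y=R*(f+e)$. Choose $\epsilon$ with $\|R\|_{\ell^1}\|\omega_\epsilon\|_{\ell^1}\le\frac12$. For small $\|\mu_0-\pi\|$, induction on $n$ gives $\sup_n|y(n)|\le C\|\mu_0-\pi\|\le\epsilon$. Since $f(n)\to0$, we then have $\limsup|y|\le\frac12\limsup|y|$, so $y(n)\to0$. Equation~\eqref{eq:duhamel} and Lemma~\ref{lem:memory} transfer both conclusions to $\|\mu_n-\pi\|$.

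\subsubsection*{Instability}
Let $\mathcal D(z_0)=0$ with $|z_0|>1$, and take $b\ne0$ with $b^{\mathsf T}=\beta\,b^{\mathsf T}\chi(z_0)\bar J$. The vector $b$ is nonconstant in some class, since otherwise $b^{\mathsf T}\chi=0$. In that class the bounded function
\[
\Psi=\sum_{n\ge0}z_0^{-n}\Pi^n(b\cdot\sigma)
\]
is nonconstant, because $(I-\Pi/z_0)\Psi=b\cdot\sigma$. Choose a bounded real $g$ of mean zero with $\langle g,\Psi\rangle\ne0$. Start that class from $(1+\delta g)\pi$ and the others from their steady laws.

Suppose that $|y(n)|\le\epsilon$ for all $n$. Choose $q\in(1,|z_0|)$ such that $\mathcal D$ has no zero on $|z|=q$. By Wiener's lemma on that circle, the linear convolution operator in~\eqref{eq:volterra} has a bounded inverse on two-sided sequences with the norm $\|y\|_q=\sum_nq^{-n}|y(n)|$. Our $y$, extended by zero to negative times, has finite norm. For small $\epsilon$, \eqref{eq:rem} therefore gives $\|y\|_q\le C\delta$ and $\|e\|_q\le C\|\omega_\epsilon\|_{\ell^1}\delta$.

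Multiply~\eqref{eq:volterra} by $z_0^{-n}b^{\mathsf T}$ and sum over $n$. The terms linear in $y$ cancel. Replacing $\Pi_{0,n}$ by $\Pi^n$ changes $f(n)$ by $O(n\epsilon\delta)$, so we are left with
\[
0=\delta\big[\langle g,\Psi\rangle+O(\epsilon+\|\omega_\epsilon\|_{\ell^1})\big].
\]
This is impossible for a sufficiently small $\epsilon$ that does not depend on $\delta$. The steady state is therefore unstable.\qed

\section{Steady states near a regular equilibrium}
\label{app:exist}

For each unused action $j$, fix a used action $m(j)$ of the same class. Write
\[
x=x^*+y+\sum_jn_j(e_j-e_{m(j)}),\qquad y\in T,\quad |y|\le\epsilon,\quad 0\le n_j\le\epsilon^2 .
\]
Equation~\eqref{eq:selfcon} is equivalent to the two conditions
\[
\Xi:=\pr\big[\Pay(x)-\beta^{-1}(\log x+s/2)\big]=0,\qquad
n_j=x_{m(j)}\,e^{\beta(\Pay_j(x)-\Pay_{m(j)}(x))-(s_j-s_{m(j)})/2},
\]
the first of which involves only the used coordinates of the bracket. Under our standing assumption, $\beta^{-1}\pr s$ and $\beta^{-1}(s_j-s_{m(j)})$ tend to zero. So $\Xi-J_Ty$ is the sum of a term that is $o(\epsilon)$ as $\epsilon\to0$ and a term that tends to zero as $\beta\to\infty$. For small $\epsilon$, the right side of the second condition tends to zero as $\beta\to\infty$, because unused actions have strictly lower payoffs.

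Consider the continuous map that sends $y$ to $y-J_T^{-1}\Xi$ and each $n_j$ to that right side. For small $\epsilon$ and then large $\beta$, it maps the above compact convex set into itself, and Brouwer's theorem gives a solution of~\eqref{eq:selfcon}. Letting $\epsilon$ decrease to zero slowly with $\beta$ gives steady states with $x\to x^*$.\qed

\end{document}
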